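# Delegation without Priors in Several Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal with no prior delegates several decisions to an informed agent. Losses are quadratic, the agent's bias is a known constant vector, and the state lies in a compact convex set. For one decision, He et al. (2026) found a random delegation rule that minimizes worst-case regret among all stochastic mechanisms. I show that, in any dimension, their rule applied to the best linear index of the decisions is optimal if and only if the width of the state space along the bias equals the length of its longest chord in that direction. The best index rule is always within a factor of two of the unrestricted optimum. For smooth bodies and boxes, its share of the attainable gain over full delegation tends to one as the bias vanishes. On a box, delegating biased decisions separately is optimal only if the biases are proportional to the ranges. When the state space is a segment, I solve the problem exactly for every bias vector.

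## 1. Introduction

A manager placed in charge of a new division rarely decides on a single number. He sets budgets for plant, staff and marketing, and he may wish to overspend on some more than on others. Headquarters can restrict each budget on its own or restrict them jointly. It may know which combinations of needs are possible without being able to attach probabilities to them.

He et al. (2026) solve the one-decision version of this problem. With quadratic losses, a state in $[0,1]$ and a bias $b\in(0,1)$, their Theorem 1 gives the minimax regret as $b^2(1-\frac12e^{1-1/b})^2$. It is attained by a default action, a gap and a random interval, and no stochastic mechanism does better.

This paper keeps quadratic losses and a constant bias, and allows any number of decisions and any compact convex state space. An *index rule* applies the one-dimensional rule to a linear combination of the decisions and leaves the agent otherwise free. My main theorem has three parts.

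First, the longest chord of the state space parallel to the bias yields closed-form upper and lower bounds on the minimax regret. The best index rule has at most twice the regret of the best stochastic mechanism, whatever the dimension.

Second, some index rule is exactly optimal if and only if the hyperplanes orthogonal to the bias through the two ends of that chord support the state space. The same condition is necessary and sufficient for the one-dimensional formula to give the value. It holds on a line, where it returns the theorem of He et al., and on a ball for every bias.

Third, for smooth bodies and boxes I find the exact leading term of the gain over full delegation as the bias vanishes. An index rule attains it. The right index is normal to the state space at the ends of the chord, and it need not point along the bias.

The lower bounds rest on one observation. If a mechanism improves on full delegation, the agent's loss, plus a constant, must grow exponentially along every chord parallel to the bias. That loss is bounded below at the start of the chord and above near its end.

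I then treat two special state spaces. On a box, separate delegation can be strictly improved unless biases are proportional to ranges. On a segment oblique to the bias, the optimum is an explicit curve. For general state spaces I characterize the unrestricted optimum by an elimination procedure, but I do not obtain a closed form or decide whether random delegation always attains it.

**Related Literature.** The closest paper is He et al. (2026), whose one-dimensional rule I use as a building block. My growth inequality is an inequality version of their constant-regret equation. I also use their observation that the principal in one state ranks lotteries as the agent does in another. McGovern, Napp and Zheng (2026) prove that separate delegation is robustly optimal under a symmetry condition across decisions. The sufficiency half of Theorem 2 below is a constant-bias form of that result, and only the converse is claimed as new. Carroll (2017) proves a separation result for screening with transfers.

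With a known prior, Frankel (2016) studies caps on a linear index, and Kleiner (2026) characterizes optimal multidimensional mechanisms through indirect utility. Koessler and Martimort (2012) show how a second decision helps to screen a one-dimensional state, an idea that reappears in Proposition 2 and Theorem 3. The reduction of lotteries to means and variances comes from Goltsman et al. (2009) and Kováč and Mylovanov (2009). Frankel (2014) and Alonso, Gan and Hu (2026) study multidimensional delegation when the agent's preferences are uncertain, whereas here they are known.

**Organization.** Section 2 presents the model, Section 3 deterministic rules, and Section 4 the main theorem. Section 5 contains the extensions and Section 6 the open questions. Proofs are in the Appendix.

## 2. Model

**Environment.** The agent observes a state $\theta$ in a nonempty compact convex set $\Theta\subset\mathbb R^n$. An action $a\in\mathbb R^n$ gives the principal the loss, or regret, $|a-\theta|^2$. It gives the agent the loss $|a-\theta-b|^2$, where $b\ne0$. There are no transfers. Write $B=|b|$ and $\hat b=b/B$.

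**Delegation.** A random delegation rule $\Psi$ is a distribution over nonempty compact sets $D\subset\mathbb R^n$. The agent sees $D$ and chooses a point $a_D(\theta)\in D$ nearest to $\theta+b$, breaking ties in the principal's favor. Unbounded sets below are understood to be intersected with a ball large enough to contain all choices.

**Robust Design.** The value of random delegation is
$$V_D=\inf_\Psi\ \sup_{\theta\in\Theta}\ \mathbb E_\Psi|a_D(\theta)-\theta|^2 .$$
The supremum over states equals the supremum over priors. A *mechanism* assigns to each report a lottery over actions with finite second moment. It is incentive compatible if truthful reporting minimizes the agent's expected loss. Let $V^*$ be the infimum of worst-case regret over such mechanisms. Every delegation rule induces one, so $V^*\le V_D$. Full delegation has regret $B^2$, and I call $B^2-V$ the *gain* of a rule with worst-case regret $V$.

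**Chords and Widths.** Define
$$T=\max\{s\ge0: sb\in\Theta-\Theta\},\qquad W(p)=\max_{\theta,\theta'\in\Theta}p\cdot(\theta-\theta').$$
A *longest chord* joins two states $\theta_0$ and $\theta_1=\theta_0+Tb$. For a unit vector $\nu$, $W(\nu)$ is the width of $\Theta$ in direction $\nu$, and $W(\nu)\ge T\,b\cdot\nu$. Call $\nu$ a *chord normal* if
$$b\cdot\nu>0\quad\text{and}\quad W(\nu)=T\,b\cdot\nu .$$
The hyperplanes orthogonal to $\nu$ through $\theta_0$ and $\theta_1$ then support $\Theta$.

A chord normal always exists. If $b$ lies in the span of $\Theta-\Theta$, take an outer normal to $\Theta-\Theta$ at $Tb$ within that span. Otherwise $T=0$, and one can normalize the component of $b$ orthogonal to the span.

**Index Rules.** Let
$$g(s)=\begin{cases}s/2,&0\le s\le1,\\ 1-\frac12e^{1-s},&s\ge1.\end{cases}$$
This function is continuously differentiable and concave, with $g'>0$, $g<1$ and $g(s)\le s/2$. I use the following result, rescaled from Theorem 1, Propositions 4 and 5, and Appendix B of He et al. (2026).

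**One-dimensional rule (He et al.).** *Let the state space be $[0,L]$, let the bias be $\beta\in(0,L)$, and put $a_0=\beta g(L/\beta)$. There is a random delegation rule with worst-case regret $a_0^2$ whose sets are $\{a_0\}$ or $\{a_0\}\cup[\underline a,\bar a]$, with $2\beta-a_0\le\underline a\le\bar a\le2L-a_0$. The set $\{a_0\}$ has positive probability, and the action at state $0$ is $a_0$. The mean action is absolutely continuous, with derivative $\lambda(x)=1-\frac12e^{(x+\beta-L)/\beta}$ for $x<L-\beta$ and $\lambda(x)=0$ afterwards.*

If $L\le\beta$, let the one-dimensional rule be the singleton $\{L/2\}$. Then again $a_0=\beta g(L/\beta)$ and the worst-case regret is $a_0^2$, now with $\lambda=0$.

For a unit vector $\nu$ with $b\cdot\nu>0$, the *index rule in direction $\nu$* offers $\{a:\nu\cdot a\in D\}$. Here $D$ is drawn from the one-dimensional rule for the state $\nu\cdot\theta$ and the bias $b\cdot\nu$. In directions orthogonal to $\nu$ the agent takes his ideal action, so the worst-case regret is
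$$J(\nu)=B^2-(b\cdot\nu)^2\left[1-g\!\left(\frac{W(\nu)}{b\cdot\nu}\right)^2\right].\tag{1}$$
Let $V_I=\min_\nu J(\nu)$. The minimum exists because $J$ is continuous, is less than $B^2$, and tends to $B^2$ as $b\cdot\nu\to0$. In particular, $V^*<B^2$.

## 3. Deterministic Delegation and Its Limitation

**Proposition 1.**

*(i) Either full delegation or delegation of a hyperplane has worst-case regret at most $2V^*$.*

*(ii) If $\Theta$ contains a ball of radius $2B$, no deterministic delegation set has worst-case regret below $B^2$.*

Simple deterministic rules therefore get the order of the regret right in every dimension. Once the state space is large relative to the bias, however, they gain nothing over full delegation. Some permitted action is then the agent's ideal action in some state. By contrast, every index rule has a strictly positive gain.

## 4. Optimal Random Delegation

**Theorem 1.** *Let $\Theta\subset\mathbb R^n$ be nonempty, compact and convex, and let $b\ne0$.*

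*(i) For every chord normal $\nu$,*
$$B^2g(T)^2\ \le\ V^*\ \le\ V_D\ \le\ V_I\ \le\ B^2-(b\cdot\nu)^2\bigl(1-g(T)^2\bigr).$$
*Moreover, $V_I\le2V^*$.*

*(ii) The following are equivalent:*

- *(a) $W(\hat b)=TB$;*
- *(b) $V^*=B^2g(T)^2$;*
- *(c) $V_I=V^*$;*
- *(d) $V_I=V_D$.*

*When they hold, the index rule in direction $\hat b$ is optimal among all incentive-compatible mechanisms. Normalize $\min_\Theta\hat b\cdot\theta=0$ and put $a_0=Bg(T)$. Each set offered by this rule is the hyperplane $\{\hat b\cdot a=a_0\}$, possibly together with a slab $\{\underline a\le\hat b\cdot a\le\bar a\}$ with $\underline a\ge2B-a_0$.*

*(iii) Suppose $\Theta$ has nonempty interior and either is a rectangular box or has a unique supporting hyperplane at each end of some longest chord. Let $\beta$ be the largest value of $b\cdot\nu$ over chord normals. Then each of $V^*,V_D,V_I$, computed for the state space $k\Theta$, satisfies*
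$$B^2-V=\bigl(\beta^2+o(1)\bigr)e^{1-kT}\qquad\text{as }k\to\infty.$$

For $\Theta=[0,1]$ and $b\in(0,1)$, condition (a) holds with $T=1/b$, and part (ii) is Theorem 1 of He et al. In higher dimensions their default becomes a hyperplane and their interval a slab. Section 5.2 shows that the factor $2$ in part (i) cannot be replaced by $5/3$.

Enlarging $\Theta$ by the factor $k$ is equivalent to dividing the bias by $k$, so part (iii) describes small biases. The choice of index matters there. If (a) fails, the index rule in direction $\hat b$ gains at most $B^2e^{1-kW(\hat b)/B}$, a vanishing fraction of the attainable gain.

**Example.** Let $\Theta=\{\theta:\theta^\top\Sigma^{-1}\theta\le1\}$ with $\Sigma$ positive definite. Then $T=2(b^\top\Sigma^{-1}b)^{-1/2}$, and the chord normal is proportional to $\Sigma^{-1}b$. Some index rule is optimal exactly when $b$ is an eigenvector of $\Sigma$. For every direction of $b$, the index with weights $\Sigma^{-1}b$ is asymptotically optimal in the sense of part (iii).

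### 4.1. Stochastic Mechanisms

Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$. Represent a lottery with mean $\mu$ and total variance $\tau$ by the point $z=(\mu,\sqrt\tau)$, so that $\mathbb E|a-x|^2=|z-x|^2$ for all $x\in\mathbb R^n$.

Call a compact set $Z\subset\mathbb R^{n+1}$ *$\rho$-safe* if, for every $\theta\in\Theta$, some point $z(\theta)\in Z$ nearest to $\theta+b$ satisfies $|z(\theta)-\theta|\le\rho$.

**Lemma 1.** *An incentive-compatible mechanism with worst-case regret at most $\rho^2$ exists if and only if a $\rho$-safe set exists.*

Given a $\rho$-safe set $Z$ with $\rho<B$, define
$$r(x)=\operatorname{dist}(x,Z),\qquad \varepsilon=B^2-\rho^2,\qquad H=r^2+\varepsilon .$$
Thus $r(\theta+b)^2$ is the agent's loss in state $\theta$, and $\varepsilon$ is the guaranteed gain.

**Lemma 2.** *For $\theta\in\Theta$ and $x\in\mathbb R^n$,*
$$r(\theta+b)\ge B-\rho,\qquad r(x)\le\rho+|x-\theta|,\tag{2}$$
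$$2b\cdot\bigl(\theta+b-z(\theta)\bigr)\ge H(\theta+b).\tag{3}$$
*Along any segment $\theta_s=\theta+sd$ in $\Theta$, the function $s\mapsto H(\theta_s+b)$ is Lipschitz, and almost everywhere*
$$\frac{d}{ds}H(\theta_s+b)=2d\cdot\bigl(\theta_s+b-z(\theta_s)\bigr).\tag{4}$$
*If $\theta$ and $\theta+Sb$ lie in $\Theta$ and $S\ge1$, then*
$$e^{S-1}H(\theta+b)\le H(\theta+Sb)\le B^2 .\tag{5}$$

### 4.2. Optimal Mechanism

The unrestricted optimum can be found by repeatedly deleting lotteries that would tempt some type away from every lottery acceptable in his state. This is a greatest-fixed-point iteration in the style of Abreu, Pearce and Stacchetti (1990).

Fix $\rho\ge0$ and let $Z_0=\{z\in\mathbb R^{n+1}:\operatorname{dist}(z,\Theta)\le\rho\}$. With $\min\varnothing=\infty$, set
$$r_j(\theta)=\min\{|z-\theta-b|:z\in Z_j,\ |z-\theta|\le\rho\},$$
$$Z_{j+1}=\{z\in Z_j:|z-\theta-b|\ge r_j(\theta)\text{ for all }\theta\in\Theta\}.$$

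**Proposition 2.** *One has $V^*\le\rho^2$ if and only if every $Z_j$ is nonempty, and then $\bigcap_jZ_j$ is $\rho$-safe. In particular, an optimal mechanism exists. If $\Theta$ has empty interior in $\mathbb R^n$, a deterministic delegation set attains $V^*$.*

Explicit bounds come from Lemma 2. If $\theta$ and $\theta+Sb$ lie in $\Theta$, then (2) and (5) give
$$B-\rho\le r(\theta+b)\le U(S),\qquad U(S)=\begin{cases}\rho+(1-S)B,&0\le S\le1,\\ (B^2e^{1-S}-\varepsilon)^{1/2},&S\ge1.\end{cases}\tag{6}$$
Since $(B-\rho)^2+\varepsilon=2B(B-\rho)$, the inequality $B-\rho\le U(T)$ rearranges to $\rho\ge Bg(T)$. This is the lower bound in Theorem 1(i), obtained without constructing a worst-case prior.

A family of parallel chords can give a stronger bound than a single chord.

**Lemma 3.** *Write $b=\beta\nu+c$, with $|\nu|=1$ and $c\perp\nu$. Suppose that, for some $S\ge1$ and $N>0$, $\Theta$ contains a translate of $\{sb+\sigma c:0\le s\le S,\ 0\le\sigma\le N+1\}$. Then*
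$$B^2-V^*\le\left(\beta^2+\frac{4B^2}{N}\right)e^{1-S}.$$

Resisting the component $c$ of the bias requires the agent's loss to rise in direction $c$. That loss is bounded, so it cannot keep rising along a long family of chords.

### 4.3. Implementation by Random Delegation

For a chord normal $\nu$, formula (1) is the upper bound in Theorem 1(i). Condition (a) says that $\hat b$ is itself a chord normal, and then the two bounds coincide.

When (a) fails, every index rule can be improved by another delegation rule. If its direction is not $\hat b$, part of the bias is left unrestrained, and a second index helps. If its direction is $\hat b$, a small tilt toward a chord normal reduces the ratio of width to bias to first order, at a second-order cost. Appendix B gives the details.

## 5. Extensions

### 5.1. Separate Decisions

Let $\Theta=\prod_i[0,L_i]$, with all $L_i>0$ and $b_i>0$. *Separate delegation* applies the one-dimensional rule independently to each decision. Its worst-case regret is $V_S=\sum_ib_i^2g(L_i/b_i)^2$.

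**Theorem 2.** *If the ratios $L_i/b_i$ are all equal, then $V_S=V^*$. Otherwise $V_D<V_S$.*

Linking decisions is thus strictly valuable except in the proportional case, even though the principal knows nothing about how the states are correlated.

### 5.2. One State and Several Decisions

Let $n\ge2$ and let $\Theta$ be a segment of length $L>0$. Choose coordinates so that $\Theta=\{xe_1:0\le x\le L\}$ and $b=b_1e_1+b_2e_2$ with $b_1,b_2\ge0$. If either coordinate of $b$ vanishes, condition (a) holds and Theorem 1 gives the solution. Assume therefore that both are positive, and let $\alpha=\arctan(b_2/b_1)$.

For $\rho\in(0,b_1)$, let $\psi\in(0,\pi/2)$ be the unique solution of
$$b_1\tan\psi=b_2+2\rho\sin\psi,\tag{7}$$
and define
$$X(\phi)=\int_{-\alpha}^{\phi}\frac{\rho\,(b_1\sin u+b_2\cos u)}{b_1-\rho\cos u}\,du,\qquad \Lambda(\rho)=X(\psi)+2\rho\cos\psi .$$

**Theorem 3.** *In this setting, $\Lambda(\rho)=L$ has a unique solution $\rho\in(0,b_1)$, and $V^*=V_D=\rho^2$. An optimal rule is to delegate, with probability one, the curve*
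$$a(\phi)=\bigl(X(\phi)+\rho\cos\phi\bigr)e_1-\rho\sin\phi\;e_2,\qquad -\alpha\le\phi\le\psi .$$

Distorting the second decision now provides the incentives that variance provides in one dimension.

**Corollary 1.** *There are planar problems with $V_I>\frac53V^*$.*

### 5.3. Guarantees That Hold with Probability One

The next result strengthens the mechanism-design conclusion of He et al. even when $n=1$. It concerns general mechanisms, and I do not claim it for delegation rules.

**Proposition 3.** *In the model of Section 2, some optimal mechanism satisfies $|a-\theta|^2\le V^*$ with probability one in every state. Suppose the principal's loss is changed to $f(|a-\theta|^2)$, with $f:[0,\infty)\to\mathbb R$ convex and nondecreasing, while the agent's loss is unchanged. Then this mechanism remains optimal, with value $f(V^*)$.*

## 6. Conclusion

With quadratic losses, a constant bias and a compact convex state space, one geometric condition decides whether the rule and the formula of He et al. remain optimal in several dimensions. When it fails, the best index rule is strictly suboptimal but within a factor of two of the optimum.

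Two questions remain open. One is whether $V_D=V^*$ when $\Theta$ has nonempty interior and condition (a) fails. The other is the supremum of $V_I/V^*$, which lies in $(5/3,2]$.

## Appendix A. Stochastic Mechanisms and Lower Bounds

**Proof of Lemma 1.** Given a mechanism, the closure of the set of points representing its lotteries is compact and $\rho$-safe.

Conversely, given $Z$, let $z(\theta)=(\mu,h)\in\mathbb R^n\times\mathbb R$ be the lexicographically smallest admissible point, which is a Borel selection. Assign to report $\theta$ the actions $\mu\pm he_1$ with equal probabilities. Expected losses are then squared distances to $z(\theta)$. So the mechanism is incentive compatible and has regret at most $\rho^2$. ∎

**Proof of Lemma 2.** Both parts of (2) follow from $|z(\theta)-\theta|\le\rho$ and the triangle inequality. Inequality (3) rearranges
$$\rho^2\ge|z(\theta)-\theta|^2=r(\theta+b)^2-2b\cdot(\theta+b-z(\theta))+B^2 .$$

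The Lipschitz function $s\mapsto r(\theta_s+b)^2$ lies below $s\mapsto|\theta_s+b-z(\theta_{s_0})|^2$ and touches it at $s_0$. The two derivatives therefore agree at every interior point $s_0$ of differentiability, which gives (4).

Taking $d=b$ in (4) and using (3) shows that $e^{-s}H(\theta+sb+b)$ is nondecreasing on $[0,S-1]$. This is the first inequality in (5). The second holds because $r\le\rho$ on $\Theta$, by (2). ∎

**Proof of Proposition 2.** Let $Z\subset Z_0$ be $\rho$-safe. If $Z\subset Z_j$, then $r_j(\theta)\le\operatorname{dist}(\theta+b,Z)$ for all $\theta$, so $Z\subset Z_{j+1}$. Hence $Z\subset Z_\infty:=\bigcap_jZ_j$.

Conversely, suppose all the compact sets $Z_j$ are nonempty. Then each $r_j(\theta)$ is finite and is attained at some $z_j$. Any limit point $z$ of $(z_j)$ lies in $Z_\infty$ and satisfies $|z-\theta|\le\rho$. Since $r_j(\theta)\le\operatorname{dist}(\theta+b,Z_\infty)$, it is a point of $Z_\infty$ nearest to $\theta+b$. Thus $Z_\infty$ is the largest $\rho$-safe subset of $Z_0$.

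Let $\rho_*=\sqrt{V^*}$. The set constructed from a mechanism in Lemma 1 lies in $Z_0$, so $Z_\infty(\rho)$ is nonempty for every $\rho>\rho_*$. By maximality, these sets decrease as $\rho\downarrow\rho_*$. The same limit-point argument shows that their intersection is a $\rho_*$-safe subset of $Z_0(\rho_*)$. Together with Lemma 1, this proves the equivalence and the existence of an optimum.

If $\Theta$ has empty interior, choose coordinates with $\Theta\subset\{x_n=0\}$ and $b_n\ge0$. Map each point $z$ of a $\rho_*$-safe set to the action
$$\bigl(z_1,\dots,z_{n-1},\ b_n-|(z_n-b_n,z_{n+1})|\bigr).$$
This preserves its distance to every $\theta+b$. The last coordinate has absolute value at most $|(z_n,z_{n+1})|$ by the triangle inequality, so no distance to a state increases. The image is a compact delegation set with regret at most $V^*$. ∎

**Proof of Proposition 1.** (i) Take a $\rho$-safe set with $\rho^2=V^*$. If $2\rho^2\ge B^2$, use full delegation. Otherwise $\rho^2<\varepsilon$.

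Let $p(\theta)$ be the projection onto $\mathbb R^n$ of the unit vector $(\theta+b-z(\theta))/r(\theta+b)$. By (3) and $r^2+\varepsilon\ge2r\sqrt\varepsilon$, it belongs to
$$P=\{p\in\mathbb R^n:|p|\le1,\ b\cdot p\ge\sqrt\varepsilon\}.$$
For states $\theta,\theta'$ and $d=\theta'-\theta$, (2) and (4) give
$$2\rho\ge r(\theta'+b)-r(\theta+b)=\int_0^1d\cdot p(\theta+sd)\,ds\ge\min_{p\in P}d\cdot p .$$
The sets $P$ and $\Theta-\Theta$ are compact and convex. By the minimax theorem, some $p\in P$ satisfies $W(p)\le2\rho$.

Put $\nu=p/|p|$ and $y=(b\cdot\nu)^2$. Then $b\cdot\nu>0$, $y\ge\varepsilon$ and $|p|^2\ge\varepsilon/y$. Delegate the hyperplane on which $\nu\cdot a$ equals the midpoint of the range of $\nu\cdot\theta$. Its worst-case regret is
$$B^2-y+\frac{W(\nu)^2}{4}\le B^2-y\left(1-\frac{\rho^2}{\varepsilon}\right)\le B^2-\varepsilon+\rho^2=2\rho^2.\tag{8}$$

(ii) Suppose a set has worst-case regret below $B^2$. The action $a$ chosen at the center of the ball is within distance $B$ of that center, so $a-b\in\Theta$. In that state the agent chooses $a$ and the regret is $B^2$, a contradiction. ∎

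**Proof of Lemma 3.** Translate $\Theta$ so that it contains the stated parallelogram, and take a $\rho$-safe set with $\rho^2=V^*$. For $\sigma\in[0,N]$, put $\theta_\sigma=Sb+\sigma c$ and $z_\sigma=z(\theta_\sigma)$. Apply (5) to the chord starting at $(\sigma+1)c$. Since $H\ge\varepsilon$ and $b\cdot c=|c|^2$,
$$\begin{aligned}
e^{S-1}\varepsilon\le H(\theta_\sigma+c)&\le|\theta_\sigma+c-z_\sigma|^2+\varepsilon\\
&\le B^2+|c|^2+2c\cdot(\theta_\sigma-z_\sigma)\\
&=\beta^2+2c\cdot(\theta_\sigma+b-z_\sigma).
\end{aligned}$$
By (4), the last term equals $\frac{d}{d\sigma}H(\theta_\sigma+b)$ almost everywhere. By (2), its integral over $[0,N]$ is at most $(B+\rho)^2\le4B^2$. Averaging over $\sigma$ proves the lemma. ∎

## Appendix B. Proof of Theorem 1

### B.1. The bounds

The lower bound follows from (6), applied to a longest chord and an optimal safe set. The upper bound is (1) evaluated at a chord normal. Since $g(s)\le\min\{1,s/2\}$,
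$$J(\nu)\le\min\left\{B^2,\ B^2-(b\cdot\nu)^2+\tfrac14W(\nu)^2\right\}.\tag{9}$$
If $B^2\le2V^*$, this gives $V_I\le2V^*$ directly. Otherwise use the direction $\nu$ in (8).

### B.2. The equivalences

Under (a), $\hat b$ is a chord normal, so part (i) gives (b) and (c). Also, (c) implies (d). It remains to show that each of (b) and (d) implies (a).

*(b) implies (a).* Take a $\rho$-safe set with $\rho=Bg(T)$ and a longest chord from $\theta_0$ to $\theta_1$. Put $t_0=\theta_0+b$. Now $U(T)=B-\rho$, so (6) gives $r(t_0)=B-\rho$. The only point within $\rho$ of $\theta_0$ and within $B-\rho$ of $t_0$ is $a^0=\theta_0+\rho\hat b$. Hence $z(\theta_0)=a^0$. By compactness and the continuity of $r$, also $z(\theta)\to a^0$ as $\theta\to\theta_0$.

Fix $\theta'\in\Theta$. Put $d=\theta'-\theta_0$ and $z_\sigma=z(\theta_0+\sigma d)$. Convexity of the norm and $|t_0-z_\sigma|\ge r(t_0)$ give
$$B-\rho+\sigma\,d\cdot\frac{t_0-z_\sigma}{|t_0-z_\sigma|}\ \le\ r(t_0+\sigma d)\ \le\ |t_0+\sigma d-a^0| .$$
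Therefore, as $\sigma\downarrow0$,
$$r(t_0+\sigma d)=B-\rho+\sigma\,\hat b\cdot d+o(\sigma).\tag{10}$$

The states $\theta_0+\sigma d$ and $(1-\sigma)\theta_1+\sigma\theta'$ differ by $(1-\sigma)Tb$. So (6) gives
$$B-\rho\le r(t_0+\sigma d)\le U\bigl((1-\sigma)T\bigr)=B-\rho+\sigma TB+o(\sigma).\tag{11}$$
The last expansion is exact when $T\le1$. When $T>1$, it follows from $U'(T)=-B^2e^{1-T}/(2(B-\rho))=-B$.

Comparing (10) with (11) yields $0\le\hat b\cdot(\theta'-\theta_0)\le TB$ for every $\theta'\in\Theta$. Hence $W(\hat b)=TB$.

*(d) implies (a).* Let $\nu$ minimize $J$, and put $c=b-(b\cdot\nu)\nu$. Suppose $c\ne0$. Restrict the two orthogonal indices $\nu\cdot a$ and $(c/|c|)\cdot a$ by independent one-dimensional rules. The term $B^2-(b\cdot\nu)^2=|c|^2$ in $J(\nu)$ is then replaced by at most
$$|c|^2\,g\bigl(W(c/|c|)/|c|\bigr)^2<|c|^2 .$$
This contradicts (d), so $\nu=\hat b$.

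Suppose now that $W(\hat b)>TB$. Rescale a chord normal to a vector $p$ with $\hat b\cdot p=1$, so that $W(p)=TB$. Let $p_\sigma=(1-\sigma)\hat b+\sigma p$ and $\nu_\sigma=p_\sigma/|p_\sigma|$. Since $p-\hat b\perp b$ and $W$ is convex,
$$(b\cdot\nu_\sigma)^2=B^2+O(\sigma^2),\qquad \frac{W(\nu_\sigma)}{b\cdot\nu_\sigma}\le\frac{W(\hat b)}B-\sigma\left(\frac{W(\hat b)}B-T\right).$$
The function $g^2$ is increasing and has a positive derivative at $W(\hat b)/B>0$. Thus $J(\nu_\sigma)<J(\hat b)$ for small $\sigma>0$, a contradiction.

### B.3. Small biases

Chord normals do not change when $\Theta$ is rescaled, and $1-g(kT)^2=(1+o(1))e^{1-kT}$. Part (i) therefore gives $B^2-V_I\ge(\beta^2+o(1))e^{1-kT}$. It remains to prove the reverse inequality for $B^2-V^*$.

*Unique supporting hyperplanes.* The chord normal $\nu$ is the unique outer normal at $\theta_1$, and $-\nu$ is the unique outer normal at $\theta_0$. If $\nu\cdot u<0$, then $\theta_1+u/k\in\Theta$ for all large $k$. Otherwise the ray from $\theta_1$ in direction $u$ could be separated from the interior of $\Theta$, which would give a second outer normal. The symmetric statement holds at $\theta_0$.

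Put $c=b-\beta\nu$ and fix $N,\eta>0$. For large $k$, it follows that $k\Theta$ contains the four points
$$k\theta_0+\eta b+\sigma c,\qquad k\theta_1-\eta b+\sigma c,\qquad\sigma\in\{0,N+1\}.$$
Lemma 3 with $S=kT-2\eta$ gives
$$\limsup_{k\to\infty}\ (B^2-V^*)\,e^{kT-1}\le e^{2\eta}\left(\beta^2+\frac{4B^2}N\right).$$
Let $\eta\to0$ and $N\to\infty$.

*Boxes.* Choose coordinates with $\Theta=\prod_i[0,L_i]$ and $b_i\ge0$. Let $b'$ agree with $b$ in the coordinates where $L_i=Tb_i$ and vanish in the others. Then $\nu=b'/|b'|$ is a chord normal, so $|b'|=b\cdot\nu\le\beta$. The vector $c=b-b'$ is orthogonal to $\nu$ and is supported on coordinates with $L_i>Tb_i$. For each fixed $N$ and all large $k$, the box $k\Theta$ therefore contains the parallelogram of Lemma 3 with $S=kT$. Apply the lemma and let $N\to\infty$. ∎

## Appendix C. Proofs for the Extensions

### C.1. Separate decisions

**Proof of Theorem 2.** If all the ratios are equal, their common value is $T$. Then $V_S=B^2g(T)^2$, which is the lower bound in Theorem 1(i).

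Otherwise, it suffices to improve the rule on two decisions and leave the rest unchanged. So let $n=2$, put $T_i=L_i/b_i$, and suppose $T_1>T_2$. If $T_1\le1$, then (9) and the strict Cauchy–Schwarz inequality give
$$J(\hat b)\le\frac{(L_1b_1+L_2b_2)^2}{4B^2}<\frac{L_1^2+L_2^2}4=V_S .$$

Assume from now on that $T_1>1$. Let $a^0=(b_1g(T_1),b_2g(T_2))$ and $R_0(\theta)=|a^0-\theta|^2$. Let $R_S(\theta)$ be the regret of separate delegation, which offers $\{a^0\}$ with positive probability.

*Step 1: two-point sets.* Call $p$ admissible if $p\cdot b>0$ and $p\cdot(b-a^0)>0$. Both $e_1$ and $e_2$ are admissible. For admissible $p$ and $x\ge0$, put $h=2(x+p\cdot(b-a^0))/|p|^2>0$.

Moving from $a^0$ to $a^0+hp$ changes the agent's loss by $2h(x-p\cdot\theta)$ and the principal's by $2h(x+p\cdot b-p\cdot\theta)$. The set $\{a^0,a^0+hp\}$ therefore has regret $R_0+2h\Delta_{p,x}$, where
$$\Delta_{p,x}(\theta)=(p\cdot b)\,\mathbf 1\{p\cdot\theta>x\}-(p\cdot\theta-x)_+ .$$

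Consider any function of the form
$$Q(\theta)=|a-\theta|^2+\sum_j\int_0^\infty\Delta_{p_j,x}(\theta)\,m_j(x)\,dx,\tag{12}$$
with $a\in\mathbb R^2$, finitely many admissible $p_j$, and bounded, nonnegative, compactly supported $m_j$. By the preceding formula, $Q$ is a signed mixture of regrets of delegation sets, with total weight one. The only negative weight is a finite weight on $\{a^0\}$. For small $\kappa>0$, the function $(1-\kappa)R_S+\kappa Q$ is therefore the regret of a random delegation rule. It suffices to find such a $Q$ with $\sup Q<V_S$.

*Step 2: the separate rule.* In one dimension, with bias $\beta$ and mean action $\mu$, regret equals the agent's loss minus $2\beta(\theta+\beta-\mu)$ plus $\beta^2$. By (4), the regret of the one-dimensional rule thus has derivative $2\beta\lambda(\theta)-2(\mu(\theta)-\theta)$. The function
$$(a_0-\theta)^2+\int_0^\theta2\lambda(x)(x+\beta-\theta)\,dx$$
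has the same derivative and the same value at $0$. Hence
$$R_S=R_0+\sum_{i=1}^2\int_0^\infty2\lambda_i(x)\,\Delta_{e_i,x}\,dx,$$
where $2\lambda_1\ge1$ on $(0,L_1-b_1)$.

*Step 3: the improvement.* Choose $\eta>0$ so small that $p=e_1-\eta e_2$ is admissible. Put
$$\gamma=\frac{p\cdot b}{b_1}\in(0,1),\qquad u=\gamma e_1-p=\eta\left(e_2-\frac{b_2}{b_1}e_1\right).$$
On $\Theta$ we have $p\cdot\theta\le\theta_1$ and $\theta_1\ge0$. So, for $x\ge0$,
$$\Delta_{p,x}-\gamma\Delta_{e_1,x}\le-(p\cdot\theta-x)+\gamma\theta_1=x+u\cdot\theta .$$
Also, $u\cdot a^0=\eta b_2\bigl(g(T_2)-g(T_1)\bigr)<0$. Fix $\delta\in(0,L_1-b_1)$ with $\delta+u\cdot a^0<0$. For $s\in(0,\delta]$, define
$$Q=R_S+\frac s\delta\int_0^\delta(\Delta_{p,x}-\gamma\Delta_{e_1,x})\,dx+\left|a^0+\tfrac s2u-\theta\right|^2-R_0 .$$
By Step 2, $Q$ has the form (12). In every state,
$$Q\le R_S+s(\delta+u\cdot a^0)+\tfrac14s^2|u|^2 .$$
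For small $s$, this gives $\sup Q<V_S$. ∎

### C.2. One state and several decisions

**Proof of Theorem 3.** *The equation.* The function $\phi\mapsto b_2+2\rho\sin\phi-b_1\tan\phi$ is concave on $[0,\pi/2)$, is positive at $0$, and tends to $-\infty$. It therefore has a single zero $\psi$. Moreover,
$$X'(\phi)-2\rho\sin\phi=\frac{\rho\cos\phi\,(b_2+2\rho\sin\phi-b_1\tan\phi)}{b_1-\rho\cos\phi}.\tag{13}$$
Thus $\Lambda(\rho)=\max_{0\le\phi\le\pi/2}\{X(\phi)+2\rho\cos\phi\}$.

The maximand is jointly continuous and strictly increasing in $\rho$, so $\Lambda$ is continuous and strictly increasing. It tends to $0$ as $\rho\downarrow0$, and $\Lambda(\rho)\ge X(0)\to\infty$ as $\rho\uparrow b_1$. Hence $\Lambda(\rho)=L$ has a unique solution.

*Attainment.* Put $y(\phi)=\rho(\cos\phi\;e_1-\sin\phi\;e_2)$ and
$$m(\phi)=|b-y(\phi)|^2=B^2+\rho^2-2\rho B\cos(\phi+\alpha).$$
Then $a=Xe_1+y$ and $m'=2(b_1-\rho\cos\phi)X'$. It follows that
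$$\frac{d}{d\phi}|a(\phi)-xe_1-b|^2=2\bigl(X'(\phi)-\rho\sin\phi\bigr)\bigl(X(\phi)-x\bigr).$$
The factor $X'-\rho\sin\phi$ is positive on $(-\alpha,\psi)$. This is immediate for $\phi\le0$ and follows from (13) for $\phi>0$.

In state $x=X(\phi)$ with $\phi\le\psi$, the agent therefore chooses $a(\phi)$, and the regret is $\rho^2$. In states $x\in[X(\psi),L]$ he chooses $a(\psi)$. Since $L=X(\psi)+2\rho\cos\psi$, the regret there is
$$\bigl(X(\psi)+\rho\cos\psi-x\bigr)^2+\rho^2\sin^2\psi\le\rho^2 .$$

*Optimality.* Take any $\rho\in(0,b_1)$ for which a $\rho$-safe set exists. It suffices to show that $L\le\Lambda(\rho)$.

Let $w(x)=r(xe_1+b)^2$. By (2), there is a unique $\phi(x)\in[-\alpha,\pi-\alpha]$ with $w(x)=m(\phi(x))$. Fix $x$, and write $\phi=\phi(x)$ and $\tilde y=z(xe_1)-xe_1$. Then $|b-\tilde y|=|b-y(\phi)|$ and $|\tilde y|\le|y(\phi)|$. By the law of cosines, the angle between $b-\tilde y$ and $b$ is at most the angle $\chi$ between $b-y(\phi)$ and $b$. So $b-\tilde y$ makes an angle of at most $\alpha+\chi$ with $e_1$.

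The planar vector $b-y(\phi)$ makes exactly the angle $\alpha+\chi$ with $e_1$, because its first coordinate is positive and $\det(b,b-y(\phi))=\rho B\sin(\phi+\alpha)\ge0$. Comparing first coordinates and using (4), we obtain almost everywhere
$$w'(x)=2(b_1-\tilde y_1)\ge2\bigl(b_1-\rho\cos\phi(x)\bigr).$$
The function $G=X\circ m^{-1}$ is nonnegative and continuously differentiable, with $G'(m(\phi))=1/(2(b_1-\rho\cos\phi))$. Hence $(G\circ w)'\ge1$ almost everywhere, and
$$X(\phi(x))\ge x\qquad\text{for all }x\in[0,L].\tag{14}$$

Put $\ell=2\rho\cos\psi$. If $L\le\ell$, we are done. Otherwise let $x=L-\ell$. By (7),
$$b-\ell e_1=\frac{b_2}{\sin\psi}(\cos\psi,\sin\psi),\qquad b-y(\psi)=\left(\frac{b_2}{\sin\psi}+\rho\right)(\cos\psi,\sin\psi).$$
Applying (2) with the state $Le_1$ gives
$$r(xe_1+b)\le\rho+|b-\ell e_1|=|b-y(\psi)| .$$
Thus $\phi(x)\le\psi$, and (14) yields $L-\ell\le X(\psi)$. ∎

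**Proof of Corollary 1.** Let $n=2$, $b_1=2$ and $L=\Lambda(1)$, so that $V^*=1$. As $b_2\to\infty$, both $\alpha$ and $\psi$ tend to $\pi/2$, and
$$\frac L{b_2}\to I=\int_{-\pi/2}^{\pi/2}\frac{\cos u}{2-\cos u}\,du=\pi\left(\frac8{3\sqrt3}-1\right)>1.695 .$$
Let $\nu$ minimize $J$, and put $\eta=b_2\nu_1$. We have $(2\nu_2-\eta)^2=B^2-(b\cdot\nu)^2\le V_I\le2$. Hence $\eta$ and $W(\nu)=L|\nu_1|$ stay bounded, while $\nu_2\to1$ and $b\cdot\nu\to\infty$. The linear branch of $g$ therefore applies, and
$$V_I=(2-\eta)^2+\tfrac14I^2\eta^2+o(1)\ge\frac{4I^2}{4+I^2}+o(1).$$
The fraction exceeds $5/3$ because $I^2>20/7$. ∎

### C.3. Guarantees that hold with probability one

**Proof of Proposition 3.** Take an optimal mechanism, with mean $\mu(\theta)$, variance $\tau(\theta)$ and regret $R(\theta)=|\mu(\theta)-\theta|^2+\tau(\theta)\le V^*$. If $\tau(\theta)=0$, keep the lottery.

Otherwise, the line through $\mu(\theta)$ parallel to $e_1$ meets the sphere $\{|a-\theta|^2=R(\theta)\}$ in two points, one on each side of $\mu(\theta)$. Use the lottery on these two points that has mean $\mu(\theta)$. Its variance is $\tau(\theta)$, so incentives are unchanged. Its realized regret always equals $R(\theta)$.

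The new mechanism guarantees $f(V^*)$. For any incentive-compatible mechanism, Jensen's inequality gives
$$\sup_\theta\mathbb Ef(|a-\theta|^2)\ge\sup_\theta f\bigl(\mathbb E|a-\theta|^2\bigr)\ge f(V^*).\qquad∎$$
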